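# The Sixteen Logics of Borel Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris's translation turns an aggregate over a countable domain into an infinitary propositional formula. We ask which axioms must be added to infinitary intuitionistic logic in order to prove all strong equivalences between countable disjunctive programs that use a given aggregate in rule bodies. We answer this question for every Borel aggregate. The weakest such logic is axiomatized by the weak law of the excluded middle and some of seven further schemas, each selected by an explicit condition on the aggregate. Exactly sixteen logics arise. We also give a coanalytic aggregate for which this description fails.

## 1 Introduction

This paper concerns the two deductive systems for infinitary formulas introduced by Harrison, Lifschitz and Truszczynski (2015). Their *basic system* is an infinitary form of intuitionistic natural deduction. Their *extended system* adds the axiom of here-and-there and infinite De Morgan and distributive laws. Formulas that are equivalent in either system are interchangeable under the stable model semantics.

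The systems were designed for reasoning about aggregates, represented by formulas in the manner of Ferraris (2005). The examples in the 2015 paper show an asymmetry. The lower bounds $1\{p(X,Y)\}$ and $2\{p(X,Y)\}$ are simplified within the basic system (Examples 5 and 6), but the upper bound $\{p(X)\}0$ is handled in the extended system (Example 7). Does the difference lie in the proofs or in the aggregates? More generally, how much logic does a given aggregate require?

We define the *logic of an aggregate* as the weakest substitution-closed extension of the basic system that proves all strong equivalences between countable disjunctive programs with that aggregate in rule bodies. We axiomatize this logic for every Borel aggregate over a countable domain, and show that there are exactly sixteen possibilities. The axiom of here-and-there is needed precisely when the aggregate is not convex. The remaining axioms depend on its continuity properties and on how many sets it rejects. For instance, over an infinite Herbrand universe, and with $X,Y$ local, the expressions

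$$\mathit{count}\{X:p(X)\}\ge2,\qquad \mathit{count}\{X:p(X)\}\le2,$$
$$\mathit{count}\{X:p(X)\}\ne2,\qquad \mathit{count}\{X:p(X,Y)\}\ge2$$

have four different logics.

The closest earlier result is due to de Jongh and Hendriks (2003). They showed that for finite rules without aggregates, the weakest intermediate logic characterizing strong equivalence is the logic of the weak excluded middle. At the other end, Harrison et al. (2017) proved that the axiom of here-and-there and unrestricted distributivity suffice for all infinitary formulas. Lifschitz (2022) and Fandinno and Lifschitz (2025) developed systems for programs with counting that extend the logic of here-and-there. These three papers do not determine what a particular aggregate needs. Convexity is a familiar dividing line in other questions about aggregates (Liu and Truszczyński 2006; Alviano and Faber 2013).

Section 2 gives the definitions, and Section 3 introduces the axioms. The main theorem is in Section 4. We count the logics in Section 5, return to counting aggregates in Section 6, and show in Section 7 that the Borel hypothesis cannot be dropped.

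## 2 Aggregates and Their Logics

We fix a countably infinite signature $\sigma$ and follow Harrison et al. (2015). Formulas are built from atoms by implication and by conjunctions $\mathcal H^\land$ and disjunctions $\mathcal H^\lor$ of arbitrary sets, and they have finite depth. All families of formulas below are of bounded depth.

The basic system derives sequents with finitely many assumptions. It has the axioms $F\Rightarrow F$, weakening, and the natural deduction rules for the three connectives. Conjunction introduction and disjunction elimination have a premise for each member of $\mathcal H$. We present derivations informally.

An *instance* of a formula is obtained by substituting formulas for atoms. A *logic* is an extension of the basic system by a set of axioms closed under instances. Its theorems are then closed under instances too. We identify logics that have the same theorems.

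An *HT-interpretation* is a pair $J^h\subseteq J^t$ of sets of atoms, viewed as a Kripke model with two worlds. A formula is *HT-valid* if it holds in all such models. Two sets of formulas are *strongly equivalent* if they have the same stable models after any set of formulas is added to both. We use one fact about this relation: it holds if and only if the two sets have the same HT-models (Harrison et al. 2017).

An *aggregate* is a family $\mathcal A$ of subsets of a finite or countably infinite set $U$. The members of $\mathcal A$ are *accepted*, and the other subsets of $U$ are *rejected*. We call this the *status* of a set. The aggregate is *Borel* if $\mathcal A$ is Borel in the product topology on $\mathcal P(U)$.

Given *arguments* $\mathbf F=(F_c)_{c\in U}$ and a set $X\subseteq U$, write

$$X^\land=\bigwedge_{c\in X}F_c,\qquad \overline X{}^\lor=\bigvee_{c\notin X}F_c,\qquad R_X=(X^\land\to\overline X{}^\lor),$$
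$$D_X=\bigwedge_{c\in X}\neg\neg F_c\land\bigwedge_{c\notin X}\neg F_c.$$

Ferraris's formula for the aggregate is

$$\mathcal A(\mathbf F)=\bigwedge_{X\text{ rejected}}R_X.$$

An HT-interpretation satisfies it if and only if, in both worlds, the set of indices of true arguments is accepted. In the basic system, $X^\land\land\neg\overline X{}^\lor$ implies $\neg R_X$, and it implies $R_Y$ for every $Y\ne X$. Hence

$$X^\land\land\neg\overline X{}^\lor\ \text{ implies }\mathcal A(\mathbf F)\text{ if $X$ is accepted, and }\neg\mathcal A(\mathbf F)\text{ otherwise.}\tag{1}$$

An *$\mathcal A$-rule* is an implication whose consequent (head) is a finite disjunction of atoms and whose antecedent (body) is a finite conjunction of formulas $E$, $\neg E$, $\neg\neg E$. Here each $E$ is an atom or a formula $\mathcal A(\mathbf p)$ with atoms as arguments. Heads and bodies may be empty, and arguments may repeat. An *$\mathcal A$-program* is a countable set of $\mathcal A$-rules. Inside formulas, a program stands for its conjunction.

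The *logic of $\mathcal A$*, denoted by $L(\mathcal A)$, is the least logic that proves $\Pi_1\leftrightarrow\Pi_2$ for all strongly equivalent $\mathcal A$-programs $\Pi_1,\Pi_2$. Its theorems are HT-valid, so two $\mathcal A$-programs are equivalent in $L(\mathcal A)$ exactly when they are strongly equivalent.

## 3 Eight Axiom Schemas

In the following schemas the arguments are $(F_n)_{n\in\mathbb N}$, and $X$ ranges over all subsets of $\mathbb N$.

$$\begin{array}{ll}
\mathsf K&\neg F\lor\neg\neg F\\[2pt]
\mathsf H&F\lor(F\to G)\lor\neg G\\[2pt]
\mathsf W&\neg\bigvee_nF_n\ \lor\ \bigvee_n\neg\neg F_n\\[2pt]
\mathsf M&\neg\bigwedge_nF_n\to\bigvee_n\neg F_n\\[2pt]
\mathsf C&\bigwedge_n(G\lor F_n)\to G\lor\bigwedge_nF_n\\[2pt]
\mathsf E&\neg\bigwedge_XR_X\\[2pt]
\mathsf T&\bigvee_XD_X\\[2pt]
\mathsf S&\bigl(\bigwedge_X(X^\land\to G\lor\overline X{}^\lor)\bigr)\to G
\end{array}$$

All of them are HT-valid. They can be used with any countable index set, by padding with $\top$ or $\bot$ if necessary. For finite index sets, $\mathsf W$ follows from $\mathsf K$, and $\mathsf E$ is intuitionistically provable by Glivenko's theorem.

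*Remark 1.* Schema $\mathsf H$ (Hosoi 1966) and schema $\mathsf M$ are axioms of the extended system, and $\mathsf T$ is derived in Section 7 of Harrison et al. (2015). Schema $\mathsf C$ is the propositional form of the constant domain axiom. Schema $\mathsf S$ expresses as a formula the rule of "cut for sets" of Shoesmith and Smiley (1978).

**Lemma 1.** *Over the basic system with $\mathsf K$:*

(a) *$\mathsf M$ yields $\mathsf W$ and $D_X\leftrightarrow\neg\neg(X^\land\land\neg\overline X{}^\lor)$. In the presence of $\mathsf M$, schema $\mathsf E$ is equivalent to the schema $\neg\neg\bigvee_XD_X$.*

(b) *$\mathsf H$ and $\mathsf M$ yield $\mathsf C$.*

(c) *$\mathsf H$, $\mathsf W$ and $\mathsf E$ yield $\mathsf M$.*

(d) *$\mathsf S$ yields $\mathsf E$, $\mathsf C$ and $\mathsf T$, and $\mathsf T$ yields $\mathsf W$.*

*Proof.* (a) By $\mathsf K$, we have $\neg\bigvee F_n$ or $\neg\bigwedge\neg F_n$. In the second case $\mathsf M$ gives $\bigvee\neg\neg F_n$. This proves $\mathsf W$. Schema $\mathsf M$ also gives $\bigwedge\neg\neg F_n\to\neg\neg\bigwedge F_n$, and the equivalence for $D_X$ follows.

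In particular, $D_X$ is equivalent to $\neg R_X$, so $\neg\neg\bigvee D_X$ implies $\mathsf E$. Conversely, by $\mathsf W$, $\neg D_X$ implies the formula $R_X$ for the arguments $\neg\neg F_n$. Thus $\mathsf E$ for these arguments refutes $\neg\bigvee D_X$.

(b) Assume $\bigwedge(G\lor F_n)$. By $\mathsf H$, we have $G$, or $G\to\bigwedge F_n$, or $\neg\bigwedge F_n$. In the second case every $F_n$ follows. In the third, $\mathsf M$ gives some $\neg F_n$, and hence $G$.

(c) Assume $\neg\bigwedge F_n$. By $\mathsf W$ for the formulas $\neg F_n$, it suffices to refute $\bigwedge\neg\neg F_n$, so assume that too. We derive every $R_X$ for the family consisting of all $F_n$ and all $F_n\to F_m$, which contradicts $\mathsf E$.

If $X$ selects every $F_n$, then $X^\land$ is contradictory. Suppose that $X$ omits $F_n$. If it also omits some $F_n\to F_m$, then $\mathsf H$ and $\neg\neg F_m$ give $\overline X{}^\lor$. Otherwise $X^\land$ implies $F_n\to\bigwedge_mF_m$, hence $\neg F_n$, and is again contradictory.

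(d) For $\mathsf E$, take $G=\bot$. For $\mathsf C$, use $\mathsf S$ with $G\lor\bigwedge F_n$ in place of $G$. For $\mathsf T$, apply $\mathsf S$ to the family of all $\neg F_n$ and all $\neg\neg F_n$, with $G=\bigvee D_X$. If a set $Y$ omits both formulas for some $n$, then $\mathsf K$ gives $\overline Y{}^\lor$. Otherwise $Y^\land$ implies some $D_X$. Finally, $D_\emptyset$ implies the first term of $\mathsf W$, and every other $D_X$ implies the second. ∎

**Lemma 2.** *For $\Phi=\mathcal A(\mathbf F)$, schema $\mathsf H$ yields*

$$\neg\neg\Phi\ \to\ \Phi\lor\bigvee_{X\text{ rejected}}\bigl(X^\land\land(\overline X{}^\lor\to\Phi)\bigr).$$

*Proof.* Call the large disjunction $Q$, and assume $\neg\neg\Phi$. By $\mathsf H$, we have $Q$ or $Q\to\Phi$. In the latter case we derive $R_X$ for each rejected $X$. Assume $X^\land$. By $\mathsf H$, we have $\overline X{}^\lor$ or $\overline X{}^\lor\to\Phi$. The second alternative gives in turn $Q$, $\Phi$, $R_X$ and $\overline X{}^\lor$. ∎

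## 4 Relation of the Schemas to Aggregates

An aggregate is *convex* if no rejected set lies between two accepted sets. It is *finitely determined* if there is a finite $U_0$ such that the status of $X$ depends only on $X\cap U_0$. It is *continuous* if the accepted sets and the rejected sets are both closed under unions of increasing sequences. A rejected set is *low* if it has an accepted superset, and *high* otherwise.

**Main Theorem.** *For every Borel aggregate $\mathcal A$, the logic $L(\mathcal A)$ is obtained from the basic system by adding $\mathsf K$ and each schema in the following table whose condition holds.*

| Schema | Condition |
|---|---|
| $\mathsf H$ | (h) $\mathcal A$ is not convex |
| $\mathsf W$ | (w) $\mathcal A$ is not finitely determined |
| $\mathsf M$ | (m) $\mathcal A$ is not continuous |
| $\mathsf C$ | (c) some increasing sequence of rejected sets has an accepted union |
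| $\mathsf E$ | (e) there are uncountably many rejected sets |
| $\mathsf T$ | (t) there are uncountably many low sets |
| $\mathsf S$ | (s) some accepted set has uncountably many rejected subsets |

Note that (c) implies (m), which implies (w). Also, (s) implies (t), which implies (e). We write $[X,Y]$ for the family of sets between $X$ and $Y$.

**Lemma 3.** (a) *If $\mathcal A$ is continuous, then every $X\subseteq U$ has a finite subset $X^\circ$ such that all members of $[X^\circ,X]$ have the same status.*

(b) *If there is an infinite low set and* (s) *fails, then* (h) *and* (m) *hold.*

*Proof.* (a) Suppose that every finite subset of $X$ extends to a finite subset of $X$ whose status is opposite to that of $X$. Then $X$ is an increasing union of such sets, contrary to continuity. So for some finite $X^\circ\subseteq X$, all finite members of $[X^\circ,X]$ have the status of $X$. The other members are increasing unions of these.

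(b) Let $Y$ be infinite and low. If $\mathcal A$ is convex, all subsets of $Y$ are rejected. If $\mathcal A$ is continuous, all members of $[Y^\circ,Y]$ are rejected. Either conclusion gives (s). ∎

### 4.1 The schemas are necessary

A formula is *positive* if it is finite and built from atoms by $\land,\lor,\top,\bot$. The next lemma uses a fresh head atom in the same way as de Jongh and Hendriks (2003, Corollary 21).

**Lemma 4.** *Let $\Pi$ be an $\mathcal A$-program. Let $B,B_0,B_1,\dots$ be finite conjunctions of atoms, formulas $\mathcal A(\mathbf F)$ with positive arguments, and negations of these. If $\Pi\land B\to\bigvee B_n$ is HT-valid, then it is a theorem of $L(\mathcal A)$.*

*Proof.* After renaming, we may assume that infinitely many atoms are unused. Replace each argument $F$ in $B$ and in the $B_n$ by a fresh atom $a_F$. Add to $\Pi$ rules expressing $a_F\leftrightarrow F$, obtained from the disjunctive and conjunctive normal forms of $F$. Add also the rules $B_n\to r$, where $r$ is fresh.

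Adding $B\to r$ to the resulting program does not change its HT-models, so $L(\mathcal A)$ derives this rule from the program. Now substitute $F$ for $a_F$, and the original $\bigvee B_n$ for $r$. The rules that were added to $\Pi$ become theorems of the basic system. ∎

We will use the following consequence of standard descriptive set theory.

**Fact.** *If a Borel relation on $\mathcal P(U)$ has an uncountable domain, then there are continuous $f,g:\mathcal P(\mathbb N)\to\mathcal P(U)$ such that $f$ is injective and all pairs $(f(x),g(x))$ belong to the relation.*

Indeed, the domain is analytic and so contains a Cantor set. On that set the relation has a Baire measurable selector. The selector is continuous on a dense $G_\delta$, which contains a Cantor set in turn (Kechris 1995, Theorems 29.1, 18.1, 21.6 and 8.38). In particular, every uncountable Borel subset of $\mathcal P(U)$ includes the range of a continuous injection.

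Continuous functions can be represented by positive formulas. Take distinct atoms $q,p_n,p'_n$. Let $\Delta_q$ be the program consisting of the rules

$$p_n\lor p'_n,\qquad p_n\land p'_n\to q\qquad(n\in\mathbb N),$$

and let $\Delta_\bot$ be the same program with $\bot$ for $q$. For $x\subseteq\mathbb N$, let $\delta_x$ be the conjunction of the $p_n$ with $n\in x$ and the $p'_n$ with $n\notin x$. Let $\delta_x^k$ be its part with $n<k$.

If $f:\mathcal P(\mathbb N)\to\mathcal P(U)$ is continuous, then whether $c\in f(x)$ depends only on the first $k(c)$ bits of $x$, for some number $k(c)$. Put

$$f_c=\bigvee\{\delta_x^{k(c)}:c\in f(x)\}.$$

By the *standard substitution* we mean $p_n:=\neg\neg F_n$, $p'_n:=\neg F_n$. It turns $\delta_x$ into $D_x$, and it turns $\Delta_\bot$ into a consequence of $\mathsf K$.

**Lemma 5.** *The following hold in the basic system under the assumption $\Delta_q$, and also with $\bot$ in place of $q$.*

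(a) *$\delta_x^{k(c)}$ implies $f_c$ if $c\in f(x)$, and implies $f_c\to q$ otherwise.*

(b) *Let $f$ be injective and $Y\subseteq U$. There is an $x$ such that the formulas $f_c\lor q$ $(c\in Y)$ and $f_c\to q$ $(c\notin Y)$ together imply $a\lor q$ for every atom $a$ of $\delta_x$.*

*Proof.* (a) In the first case $\delta_x^{k(c)}$ is a term of $f_c$. In the second, its conjunction with any term of $f_c$ contains a pair $p_n,p'_n$.

(b) Choose $x$ with $f(x)=Y$ if there is one, and arbitrarily otherwise. Let $a$ have index $n$. The sets $y$ that differ from $x$ at $n$ form a compact set on which $f(y)\ne Y$. Hence there is a finite $U_0$ on which each such $f(y)$ differs from $Y$.

Take $k$ greater than $n$ and all $k(c)$ with $c\in U_0$, and reason by cases over the formulas $\delta_y^k$. If $y$ agrees with $x$ at $n$, we obtain $a$. Otherwise part (a), applied to some $c\in U_0$ at which $f(y)$ and $Y$ differ, gives $q$. ∎

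We now derive each schema in $L(\mathcal A)$ from its condition. In each derivation, $\Phi$ denotes $\mathcal A(\mathbf F)$ for the arguments specified there. Schema $\mathsf K$ is obtained from the strongly equivalent programs $\{q\}$ and $\{\neg p\to q,\ \neg\neg p\to q\}$ by substituting $\neg p\lor\neg\neg p$ for $q$.

**Schema $\mathsf H$.** Let $X\subset Y\subset Z$, with only $Y$ rejected. Use the arguments $\top$ on $X$, $p$ on $Y\setminus X$, $p\land q$ on $Z\setminus Y$, and $\bot$ elsewhere. Then $\Phi$ has the same HT-models as $p\to q$, so Lemma 4 gives $p\lor\Phi\lor\neg q$. The term $R_Y$ of $\Phi$ implies $p\to q$.

**Schema $\mathsf W$.** By (w) and compactness, $\mathcal A$ is not clopen. So some $X$ is the limit of sets $Y_n$ of the opposite status. Put $f(\emptyset)=X$ and $f(x)=Y_{\min x}$ for $x\ne\emptyset$. This function is continuous. Use the arguments $f_c$.

If $X$ is accepted, Lemma 4 gives $\Delta_\bot\to\Phi\lor\bigvee p_n$. By Lemma 5(a), with a finite case analysis for each $c$, the formula $\Delta_\bot\land p'_0\land\dots\land p'_{n-1}\land p_n$ implies $Y_n^\land\land\neg\overline{Y_n}{}^\lor$. By (1), it implies $\neg\Phi$. Reasoning by cases on the least index, we see that $\Delta_\bot\land p_n$ implies $\neg\Phi$. Hence

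$$\Delta_\bot\to\neg\bigvee p_n\lor\bigvee p_n.$$

If $X$ is rejected, the same argument applies with $\Phi$ and $\neg\Phi$ exchanged. The standard substitution gives $\mathsf W$.

**Schemas $\mathsf M$ and $\mathsf C$.** Let $X_0\subset X_1\subset\cdots$ be a strictly increasing sequence of sets whose status is opposite to that of their union $X$. Use the arguments $\top$ on $X_0$, $\bigwedge_{i\le n}p_i$ on $X_{n+1}\setminus X_n$, and $\bot$ outside $X$.

Then $R_{X_n}$ is equivalent to $\bigwedge_{i<n}p_i\to p_n$, and $R_X$ is equivalent to $\neg\bigwedge p_n$. Every other $R_Y$ is provable: either its antecedent contains $\bot$, or its consequent contains $\top$, or a term of its antecedent implies a term of its consequent.

If $X$ is rejected, $\Phi$ is therefore equivalent to $\neg\bigwedge p_n$. Lemma 4 gives $\Phi\to\bigvee\neg p_n$, which is $\mathsf M$. If $X$ is accepted, $\Phi$ is equivalent to $\bigwedge p_n$. Lemma 4 then gives $\neg\Phi\to\bigvee\neg p_n$ and $\bigwedge(q\lor p_n)\to q\lor\Phi$, which are $\mathsf M$ and $\mathsf C$.

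**Schema $\mathsf E$.** Suppose first that $\mathcal A$ is continuous. Take an infinite rejected $Y$, and use the arguments $\top$ on $Y^\circ$, distinct atoms on $Y\setminus Y^\circ$, and $\bot$ elsewhere. Then $\neg\Phi$ is equivalent to $\mathsf E$ for these atoms, and Lemma 4 applies.

Otherwise we already have $\mathsf M$ and $\mathsf W$. Let $f$ be a continuous injection with rejected values, and use the arguments $f_c$. Lemma 4 gives $\Delta_\bot\to\neg\Phi$.

Assume $\Delta_\bot$ and $\neg\bigvee\delta_x$. Each $f_c\lor\neg f_c$ is derivable, so $\mathsf W$ gives $\overline Y{}^\lor\lor\neg\overline Y{}^\lor$ for every $Y$. By Lemma 5(b), $Y^\land\land\neg\overline Y{}^\lor$ implies some $\delta_x$, and so is contradictory. Thus every $R_Y$ holds, contrary to $\neg\Phi$. We have proved $\Delta_\bot\to\neg\neg\bigvee\delta_x$. The standard substitution and Lemma 1(a) give $\mathsf E$.

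The last two schemas need one more lemma.

**Lemma 6.** *Assume* (h) *and* (m). *Let $f$ be a continuous injection with rejected values, let the formulas $g_c$ be positive, and let $\Phi$ have the arguments $f_c\lor(q\land g_c)$. Then $L(\mathcal A)$ proves*

$$\Delta_q\land\neg\neg q\land(q\to\Phi)\ \to\ q\lor\bigvee_x\delta_x.$$

*Proof.* We have $\mathsf H$ and $\mathsf M$, and hence $\mathsf C$. In a world where $\Delta_q$ holds and $q$ does not, the set of indices of true arguments is a value of $f$. So Lemma 4 gives $\Delta_q\land\Phi\to q$.

Under the stated assumptions, $\Phi$ is thus equivalent to $q$. By Lemma 2, either $q$ holds, or $Y^\land\land(\overline Y{}^\lor\to q)$ holds for some $Y$. The latter formula implies the hypotheses of Lemma 5(b). That lemma and $\mathsf C$ give $q\lor\delta_x$ for some $x$. ∎

**Schema $\mathsf S$.** Let $Z$ witness (s), and let $Y\subset Z$ be infinite and rejected.

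*Case 1: $\mathcal A$ is continuous, or it is convex and* (c) *fails.* There is a finite $U_0$ such that all members of $[Y\cap U_0,Y]$ are rejected and all members of $[Z\cap U_0,Z]$ are accepted. Under the first hypothesis take $Y^\circ\cup Z^\circ$. Under the second, take a finite accepted subset of $Z$.

Use the arguments $\top$ on $Y\cap U_0$, distinct atoms $p_c$ on $Y\setminus U_0$, $q$ on the nonempty set $(Z\setminus Y)\cap U_0$, and $\bot$ elsewhere. Lemma 4 gives $\Phi\to q$.

A formula $R_X$ is provable unless $X$ selects every $\top$, no $\bot$, and either all or none of the occurrences of $q$. If it selects all of them, $X$ is accepted. If it selects none, $R_X$ is equivalent to a term of the antecedent of $\mathsf S$ for the atoms $p_c$ and $q$. So that antecedent implies $\Phi$, and hence $q$.

*Case 2: $\mathcal A$ is convex and* (c) *holds.* All subsets of $Y$ are rejected, and we have $\mathsf C$. Use the arguments $p_c\lor q$ on $Y$, $q$ on $Z\setminus Y$, and $\bot$ elsewhere. Again Lemma 4 gives $\Phi\to q$.

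Assume the antecedent of $\mathsf S$ for the atoms $p_c$ and $q$. It suffices to derive $R_X$ for rejected $X\subset Z$. For these sets, $q$ implies $\overline X{}^\lor$. If $X\not\subseteq Y$, then $X^\land$ implies $q$. If $X\subseteq Y$, then $X^\land$ implies $q\lor\bigwedge_{c\in X}p_c$ by $\mathsf C$, and the assumption gives $\overline X{}^\lor$.

*Case 3:* (h) *and* (m) *hold.* Apply Lemma 6 to a continuous injection whose values are rejected subsets of $Z$, with $g_c=\top$ on $Z$ and $g_c=\bot$ elsewhere. By (1), $q\to\Phi$ is provable.

Substitute $G$ for $q$, $F_n$ for $p_n$, and $F_n\to G$ for $p'_n$, and assume the antecedent of $\mathsf S$. Schema $\mathsf E$ gives $\neg\neg G$, and then $\mathsf H$ gives the instance of $\Delta_q$. So we obtain $G$ or the instance of some $\delta_x$. That instance implies $x^\land$ and $\overline x{}^\lor\to G$, and the assumption gives $G$.

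**Schema $\mathsf T$.** If (s) holds, use Lemma 1(d). Otherwise (h) and (m) hold by Lemma 3(b). By the Fact, there are continuous $f,g$ such that $f$ is injective, $f(x)\subseteq g(x)$, $f(x)$ is rejected and $g(x)$ is accepted. Use Lemma 6 with the formulas $g_c$ that represent $g$. By Lemma 5(a) and (1), $\Delta_\bot\land\delta_x\land q$ implies $\Phi$.

Make the standard substitution, and substitute $\bigvee D_X$ for $q$. Then $\Delta_q$ and $q\to\Phi$ become theorems. So does $\neg\neg q$, by $\mathsf E$ and Lemma 1(a). The conclusion of Lemma 6 is now $\mathsf T$.

### 4.2 The schemas are sufficient

The next lemma is a form of the Rasiowa–Sikorski lemma. The construction is familiar from completeness proofs for constant domains and for countable formulas (Görnemann 1971; Nadel 1978).

**Lemma 7.** *Let $F\to G$ be unprovable in a logic $\Lambda$. Let $\mathcal D$ be a countable set of disjunctions of any length. Let $\mathcal C$ be a countable set of countable conjunctions, empty unless $\Lambda$ proves $\mathsf C$. There is a set $P$ of formulas, closed under $\Lambda$-derivability from finitely many members, such that $F\in P$, $G\notin P$, and*

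(i) *every member of $\mathcal D\cap P$ has a term in $P$;*

(ii) *every member of $\mathcal C$ whose terms are all in $P$ is in $P$.*

*Proof.* Starting from $(F,G)$, we construct pairs $(F_k,G_k)$ with $F_k\to G_k$ unprovable. Each step treats one member of $\mathcal D\cup\mathcal C$.

For a disjunction $\mathcal H^\lor$, do nothing if $F_k\land\mathcal H^\lor\to G_k$ is provable. Otherwise $F_k\land H\to G_k$ is unprovable for some $H\in\mathcal H$, and we conjoin $H$ to $F_k$.

For a conjunction $\mathcal H^\land$, conjoin it to $F_k$ if unprovability is preserved. Otherwise $F_k\to G_k\lor\mathcal H^\land$ is unprovable. By $\mathsf C$, so is $F_k\to G_k\lor H$ for some $H\in\mathcal H$, and we disjoin $H$ to $G_k$.

Let $P$ consist of the formulas derivable from some $F_k$. It contains no $G_k$, and (i) and (ii) follow. ∎

Let $\Lambda$ be the logic described in the Main Theorem. Suppose that an $\mathcal A$-rule $B\to G$ is not derivable in $\Lambda$ from an $\mathcal A$-program $\Pi$. We will find an HT-model of $\Pi$ that violates the rule. This shows that $\Lambda$ proves all the axioms of $L(\mathcal A)$.

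**Preparation.** Put $F=\Pi\land B$, so that $F\to G$ is unprovable. In two cases we first adjust this pair, using the family of all atoms as arguments.

- If (s) holds, then by $\mathsf S$ the formula $F\land V^\land\to G\lor\overline V{}^\lor$ is unprovable for some $V\subseteq\sigma$. Use its two sides in place of $F$ and $G$.
- If (t) holds and (s) fails, then by $\mathsf T$ some $F\land D_V\to G$ is unprovable. Use $F\land D_V$ in place of $F$.

We will take $P$ from Lemma 7 and put

$$J^h=\{p:p\in P\},\qquad J^t=\{p:\neg\neg p\in P\}.$$

In the first case above $J^h=V$. In the second $J^t=V$, so that $J^t$ is known before $P$ is chosen.

Consider one of the countably many formulas $\Phi=\mathcal A(\mathbf p)$ occurring in $\Pi$ or $B$, and let

$$h=\{c:p_c\in J^h\},\qquad t=\{c:p_c\in J^t\}.$$

Call the following subsets of $U$ *listed*:

- all finite sets;
- all rejected sets, if (e) fails;
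- all low sets, if (t) fails;
- all rejected subsets of $t$, if (t) holds, (s) fails and $t$ is accepted.

There are countably many listed sets, and they do not depend on $P$. Fix also a construction of $\mathcal A$ from the sets $\{X:c\in X\}$ by complements and countable unions. It involves countably many Borel sets.

Let $\mathcal D$ and $\mathcal C$ consist of the formulas to which (i) and (ii) may be applied below. These are rule heads, the instances of $\mathsf K$ for atoms, and finitely many formulas for each $\Phi$ together with each listed set or each of the Borel sets just fixed. So $\mathcal D$ and $\mathcal C$ are countable and can be specified in advance. Now choose $P$. By $\mathsf K$, we have $\neg p\in P$ whenever $p\notin J^t$.

**Claim 1.** *If $t$ is accepted then $\neg\neg\Phi\in P$. Otherwise $\neg\Phi\in P$.*

*Case 1: $\mathcal A$ is continuous.* For finite $X$, let $O_X$ be the disjunction of the formulas $Y^\land$ over all finite $Y\supseteq X$ whose status is opposite to that of $X$. Then

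$$X^\land\land\neg O_X\ \text{ implies $R_Y$ for every $Y$ whose status is opposite to that of $X$.}\tag{2}$$

Indeed, if $X\not\subseteq Y$ we obtain $\overline Y{}^\lor$. If $X\subseteq Y$, then $(X\cup Y^\circ)^\land$ is a term of $O_X$, and we obtain $\neg Y^\land$.

The instance of $\mathsf W$ for the terms of $O_X$ is a theorem of $\Lambda$. This is clear if (w) holds. Otherwise $\mathcal A$ is determined by a finite $U_0$. Then $O_X$ is equivalent to its finite part with $Y\subseteq X\cup U_0$, and $\mathsf K$ suffices.

Take $X=t^\circ$. No $Y$ occurring in $O_X$ is a subset of $t$, so none of the formulas $\neg\neg Y^\land$ is in $P$. Hence $\neg O_X\in P$, and so $\neg\neg(X^\land\land\neg O_X)\in P$.

If $t$ is accepted, (2) gives $\neg\neg\Phi\in P$. If $t$ is rejected, then $X^\land\land\neg O_X\land\Phi$ implies all the $R_Y$. When (e) holds, $\mathsf E$ gives $\neg\Phi\in P$.

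It remains to consider a rejected $t$ when (e) fails. Then $[t^\circ,t]$ is countable, so $t$ is finite and $\neg\neg t^\land\in P$. Also, either (w) holds or $U$ is finite, so $\mathsf W$ is available for the atoms $p_c$ with $c\notin t$. It gives $\neg\overline t{}^\lor\in P$. By (1), $\neg\Phi\in P$.

*Case 2:* (m) *holds and* (e) *fails.* If $t$ is rejected, it is listed. Schema $\mathsf W$ gives

$$D_t\lor\bigvee_{c\in t}\neg p_c\lor\bigvee_{c\notin t}\neg\neg p_c.$$

So $D_t\in P$, and $\neg\Phi\in P$ by Lemma 1(a) and (1).

Conversely, let $\neg\Phi\in P$. Since $\Phi$ is a countable conjunction, $\mathsf M$ gives a rejected $X$ with $\neg R_X\in P$. Then $D_X\in P$, so $t=X$ is rejected. The claim follows by $\mathsf K$.

*Case 3:* (m) *and* (e) *hold.* For $\mathcal X\subseteq\mathcal P(U)$, put

$$\langle\mathcal X\rangle=\neg\neg\bigvee_{X\in\mathcal X}D_X.$$

The formulas $D_X$ are pairwise contradictory, and $\neg\neg\bigvee D_X$ is provable by Lemma 1(a). Hence $\Lambda$ proves

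$$\langle\{X:c\in X\}\rangle\leftrightarrow\neg\neg p_c,\qquad
\langle\mathcal P(U)\setminus\mathcal X\rangle\leftrightarrow\neg\langle\mathcal X\rangle,\qquad
\Bigl\langle\bigcup_n\mathcal X_n\Bigr\rangle\leftrightarrow\bigvee_n\langle\mathcal X_n\rangle,$$

the last by $\mathsf W$. By induction on the construction of $\mathcal A$ and its complement, using $\mathsf K$ at complements, $\langle\mathcal X\rangle\in P$ if and only if $t\in\mathcal X$. Finally, by Lemma 1(a) and (1), $\langle\mathcal A\rangle$ implies $\neg\neg\Phi$, and $\langle\mathcal P(U)\setminus\mathcal A\rangle$ implies $\neg\Phi$. This proves Claim 1.

**Claim 2.** *If $t$ is accepted and $h$ is rejected, then $\Phi\notin P$.*

It suffices to show that $h^\land\in P$ and $\overline h{}^\lor\notin P$. If (s) holds, this follows from the choice of $V$.

Otherwise $h$ is a listed low set, and $\overline h{}^\lor\notin P$ by (i). If $h$ is finite, clearly $h^\land\in P$. If $h$ is infinite, Lemmas 3(b) and 1(b) show that $\Lambda$ proves $\mathsf C$, and (ii) applies.

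**Claim 3.** *If $h$ and $t$ are accepted, then $\Phi\in P$.*

By Claim 1, $\neg\neg\Phi\in P$. Suppose first that $\mathcal A$ is not convex. By Lemma 2, either $\Phi\in P$, or both $X^\land$ and $\overline X{}^\lor\to\Phi$ are in $P$ for some rejected $X$. In the latter case $X$ is a proper subset of $h$. So $\overline X{}^\lor\in P$, and again $\Phi\in P$.

Now let $\mathcal A$ be convex. If $X$ is high, all its supersets are rejected, so $\Phi\land X^\land$ contradicts $\mathsf E$ for the arguments outside $X$. This instance of $\mathsf E$ is available, since $U\setminus X$ is finite when (e) fails. Thus $\neg\neg\Phi$ implies the conjunction of the $R_X$ over all high $X$.

By convexity, no low set includes an accepted set. So for every accepted $Y$, the formula $Y^\land$ implies the conjunction of the $R_X$ over all low $X$. If (s) holds, take $Y=h$. If (c) fails, take a finite accepted $Y\subseteq h$. In both cases $Y^\land\in P$.

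In the remaining case $\Lambda$ has $\mathsf C$, and all low sets are finite by Lemma 3(b). For each low $X$ we have $h\not\subseteq X$, so $R_X\in P$. By (ii), the conjunction of these formulas is in $P$. This proves Claim 3.

*Proof of the Main Theorem.* Section 4.1 shows that $L(\mathcal A)$ includes $\Lambda$. For the converse, let $J=\langle J^h,J^t\rangle$, and let $B'$ be $B$ or a body from $\Pi$. By the three claims, $B'\in P$ if and only if $J\models B'$. Likewise, $\neg\neg B'\in P$ if and only if $J^t\models B'$ classically. The same equivalences hold for heads, by (i) and $\mathsf K$.

Every rule of $\Pi$ is in $P$, so $J\models\Pi$. The body of the original rule $B\to G$ is in $P$ and its head is not, so $J$ violates that rule. ∎

## 5 The Sixteen Logics

We name a logic by the schemas that it adds to the basic system with $\mathsf K$.

**Proposition 1.** *The logics of Borel aggregates are exactly the following sixteen, and they are pairwise distinct. The logic of a Borel aggregate proves $\mathsf H$ if and only if the aggregate is not convex.*

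The table gives an aggregate for each logic. The domain is $\mathbb N$ unless stated otherwise.

| Logic | $X$ is accepted when | Logic | $X$ is accepted when |
|---|---|---|---|
| $\mathsf K$ | always | $\mathsf S$ | $0\in X$ |
| $\mathsf W$ | $X\ne\emptyset$ | $\mathsf{MS}$ | $X=\mathbb N$ |
| $\mathsf M$ | $X\ne\mathbb N$ | $\mathsf H$ | $\lvert X\rvert\ne1$, with $U=\{0,1\}$ |
| $\mathsf{MC}$ | $X$ is infinite | $\mathsf{HW}$ | $\lvert X\rvert\ne1$ |
| $\mathsf E$ | $0\notin X$ | $\mathsf{HM}$ | $X$ is infinite or of even size |
| $\mathsf{WE}$ | $X=\emptyset$ | $\mathsf{HME}$ | $X$ is finite and of even size |
| $\mathsf{ME}$ | $X$ is finite | $\mathsf{HMT}$ | see below |
| $\mathsf{MCE}$ | $X$ is infinite and $0\notin X$ | $\mathsf{HS}$ | $\lvert X\cap\{0,1\}\rvert\ne1$ |

For $\mathsf{HMT}$, let $U$ be the infinite binary tree. Accept all chains except those obtained from a branch by deleting the root. The excepted chains are the low sets. There are uncountably many of them, and each accepted set includes at most one.

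*Proof.* The logics of the examples are read off from the Main Theorem and Lemma 1. We check that no other logic occurs.

Let $\mathcal A$ be convex. If (s) holds, Lemma 1(d) leaves $\mathsf S$ and $\mathsf{MS}$. Otherwise (t) fails by Lemma 3(b). The four possibilities for (w), (m), (c) and the two for (e) give the left column.

Let $\mathcal A$ be nonconvex. If (s) holds, we obtain $\mathsf{HS}$ by Lemma 1. If (t) holds without (s), then (m) holds, and we obtain $\mathsf{HMT}$. If (e) fails, we obtain $\mathsf H$, $\mathsf{HW}$ or $\mathsf{HM}$. Suppose finally that (e) holds without (t). Then (w) holds, since otherwise a low set could be changed arbitrarily outside a finite set and remain low. By Lemma 1(b,c), the logic is $\mathsf{HME}$.

To separate the logics we use complete Heyting algebras, in which the rules of the basic system are sound. Each of the following algebras validates $\mathsf K$.

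1. The up-sets of a three-element chain validate $\mathsf M$ and $\mathsf S$ and refute $\mathsf H$. To check $\mathsf S$ at a point, take for $X$ the set of indices of the arguments true there.
2. The up-sets of $(\mathbb N,\le)$ validate $\mathsf S$. They refute $\mathsf M$, with $F_n=[n,\infty)$.
3. The cofinite topology on $\mathbb N$ validates $\mathsf H$, because supersets of nonempty open sets are open. It validates $\mathsf W$, because nonempty open sets are dense. It refutes $\mathsf M$, with $F_n=\mathbb N\setminus\{n\}$.
4. The open sets of $\mathbb R$, with a new least element added, validate $\mathsf M$ and $\mathsf T$, since every meet of nonzero elements is nonzero. Hence they validate $\mathsf E$. They refute $\mathsf C$, with $G=\mathbb R\setminus\{0\}$ and $F_n=(-2^{-n},2^{-n})$.
5. The Boolean algebra $\mathbb B$ of regular open subsets of $\mathcal P(\mathbb N)$ validates $\mathsf H$ and $\mathsf M$. It refutes $\mathsf E$: for the arguments $b_n=\{x:n\in x\}$, every $R_X$ equals $1$, because singletons have empty interior.

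Three more algebras are obtained by Artin gluing (Wraith 1974). For a Boolean homomorphism $j:B\to D$ between complete Boolean algebras, let

$$\mathbb G(j)=\{(d,b)\in D\times B:d\le j(b)\}.$$

This is a complete Heyting algebra. Joins and finite meets are computed by coordinates, and the second projection preserves all operations. Implication and negation are given by

$$(d,b)\to(d',b')=\bigl((d\to d')\land j(b\to b'),\ b\to b'\bigr),\qquad\neg(d,b)=(j(\neg b),\neg b).$$

For $F=(d,b)$ and $G=(d',b')$, the first coordinate of $\mathsf H$ is at least $d\lor(\neg d\land j(b'))\lor\neg j(b')=1$. So $\mathsf H$ is valid. The formula for negation shows that $\mathsf M$ is valid if $j$ preserves countable joins, and that $\mathsf E$ is valid if $B$ is a power set algebra.

6. Let $j:\mathcal P(\mathbb N)\to\{0,1\}$ be given by a nonprincipal ultrafilter. Then $\mathbb G(j)$ validates $\mathsf H$ and $\mathsf E$. It refutes $\mathsf W$, with $F_n=(0,\{n\})$.
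7. Let $B=\mathcal P(\mathcal P(\mathbb N))$, and let $j$ be the natural map to the completion of $B$ modulo the countable sets. Then $\mathbb G(j)$ validates $\mathsf H$, $\mathsf M$ and $\mathsf E$. It refutes $\mathsf T$: for $F_n=(j(b_n),b_n)$ we have $D_X=(0,\{X\})$.
8. Let $j$ be the inclusion of $\{0,1\}$ in $\mathbb B$. Then $\mathbb G(j)$ validates $\mathsf H$ and $\mathsf M$. It validates $\mathsf T$, because every negation is $0$ or $1$. It refutes $\mathsf S$, with $F_n=(b_n,1)$ and $G=(0,1)$.

For each of the sixteen logics and each of the schemas $\mathsf H,\mathsf W,\mathsf M,\mathsf E,\mathsf T,\mathsf S$, either Lemma 1 derives the schema from the axioms of the logic, or one of these algebras validates the logic and refutes the schema. These six schemas distinguish all pairs except $\mathsf M,\mathsf{MC}$ and $\mathsf{ME},\mathsf{MCE}$. Algebra 4 separates those two pairs. Algebra 1 gives the assertion about convexity. ∎

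## 6 Examples Involving Counting

In this section the Herbrand universe is countably infinite.

**Example 1.** Let $k\ge1$. The aggregates that compare $|X|$ with $k$ are continuous and not finitely determined, and their low sets are finite. Among the comparisons $\ge,\le,=,\ne$, only $\ne$ is nonconvex, and only $\le$ and $=$ reject uncountably many sets. Their logics are therefore

$$\mathsf W\ \text{ for }\ge,\qquad\mathsf{WE}\ \text{ for }\le\text{ and }=,\qquad\mathsf{HW}\ \text{ for }\ne.$$

**Example 2.** In the semantics of Gebser et al. (2015), the domain of $\mathit{count}\{X:p(X,Y)\}\ge2$, with $X,Y$ local, consists of pairs of terms. A set of pairs is accepted when it has at least two different first components. This aggregate is convex and continuous. It rejects all sets of pairs with one fixed first component, so (s) holds. Thus one additional local variable raises the logic from $\mathsf W$ to $\mathsf S$.

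**Example 3.** Example 7 of Harrison et al. (2015) establishes the equivalence

$$\bigwedge_{X\ne\emptyset}R_X\ \leftrightarrow\ \bigwedge_c\neg p_c.$$

As a schema, it is interderivable with $\mathsf E$ over the basic system. Substituting $\top$ for one atom gives $\mathsf E$ for the others. Conversely, the left-hand side together with $p_c$ contradicts $\mathsf E$ for the atoms other than $p_c$, and the implication from right to left needs no axioms.

By algebra 5, the equivalence cannot be proved in the basic system, even with the law of the excluded middle. So the asymmetry noted in the introduction belongs to the aggregates themselves.

## 7 An Aggregate That Is Not Borel

**Proposition 2.** *The conclusion of the Main Theorem fails for some coanalytic aggregate.*

*Proof.* Let $U$ be the set of finite sequences of natural numbers, ordered by extension. Accept $X$ if it is infinite and includes no infinite chain. This aggregate is coanalytic and convex, and its low sets are the finite sets. The table assigns it the logic $\mathsf{MCE}$.

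Take atoms $q$, $a_s$, $r_s$ for $s\in U$. Let $\Phi_1$ have the arguments $a_s$. Let $\Phi_2$ have the atoms $r_s$, in some enumeration, as its arguments at the sequences of length one, and $\bot$ elsewhere. Let $\Pi$ consist of the rules $r_s\to a_s\lor q$ for all $s$, and $r_s\land r_u\to q$ for incomparable $s,u$.

In a world where $\Pi$ and $\Phi_2$ hold and $q$ does not, the true atoms $r_s$ determine an infinite chain of true atoms $a_s$. Lemma 4 does not use the Borel hypothesis, so $L(\mathcal A)$ proves

$$\Pi\land\Phi_1\land\Phi_2\to q.\tag{3}$$

Let $j$ be the natural map from $\mathcal P(\omega_1)$ to the completion $D$ of its quotient by the countable sets. The algebra $\mathbb G(j)$ validates $\mathsf{HME}$, and hence $\mathsf{MCE}$. We show that it refutes (3).

Choose well-founded trees $T_\alpha\subseteq U$, for $\alpha<\omega_1$, of pairwise different ranks, each containing all sequences of length one. Put $A_s=\{\alpha:s\in T_\alpha\}$. Let $e_s$ be the join of the elements $j(A)$ over all $A\subseteq A_s$ on which the rank of $s$ in $T_\alpha$ is an injective function of $\alpha$. Then $e_{\langle\rangle}=1$ and $e_s\le j(A_s)$.

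On any uncountable such $A$, the ranks of $s$ are unbounded in $\omega_1$. Hence so are the ranks of some one-step extension $sn$, and these are injective on an uncountable subset of $A$. So every nonzero element below $e_s$ meets some $e_{sn}$, that is, $e_s\le\bigvee_ne_{sn}$. Define

$$d_{\langle\rangle}=1,\qquad d_{sn}=d_s\land e_{sn}\land\neg\bigvee_{m<n}e_{sm}.$$

Then $d_s\le j(A_s)$, the elements $d_s$ for incomparable sequences are disjoint, and those for sequences of any one length have join $1$.

Interpret $a_s$ as $(j(A_s),A_s)$, $r_s$ as $(d_s,1)$, and $q$ as $(0,1)$. All rules of $\Pi$ have value $1$. In both $\Phi_1$ and $\Phi_2$, we have $\overline X{}^\lor=1$ when $X$ is finite, and $X^\land=0$ when $X$ includes an infinite chain. So the antecedent of (3) has value $1$, while $q$ does not. ∎

## 8 Conclusion

For a Borel aggregate over a countable domain, seven conditions on the accepted sets determine the weakest logic that proves all strong equivalences between countable disjunctive programs with that aggregate in rule bodies. The least of the sixteen resulting logics has the axiom found by de Jongh and Hendriks. Nine others arise from convex aggregates, and only the remaining six contain the axiom of here-and-there.

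The classification concerns Ferraris's formula. Another translation with the same HT-models may require a different logic. We have not treated aggregates in rule heads, and we do not know how many logics arise from coanalytic aggregates.
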